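\documentclass[preprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Synchronization Transition of Shannon Entropy in Random Language Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Random Language Model is an ensemble of probabilistic context-free grammars with $N$ nonterminal symbols and lognormal weights, controlled by a temperature $\epsilon$. Its order parameter reduces to the maximum eigenvector of one transition matrix, and it has been argued that the Shannon entropy on fixed nodes behaves in a similar way. We determine how far this analogy extends. We consider the entropy $H$ of the nonterminal symbol on one node, averaged over a layer, and let first the depth and then $N$ tend to infinity. For $\epsilon=N^{-\nu}$ with $0<\nu<2$, we prove that $H=\ln N+\frac12\ln(8\epsilon\ln N)+\gamma+o(1)$ in probability, where $\gamma$ is Euler's constant. For arbitrary $\epsilon$, we obtain $H$ up to $O(\ln\ln N)$. The limit of $H/\ln N$ is therefore singular at $\nu=0$ and $\nu=2$, although the order parameter of infinite derivations is the same to leading order for all $\nu>0$. For $\epsilon\ll1/(N^2\ln N)$ the entropy vanishes, and independent derivations agree on almost all deep nodes. The proof derives a coagulation--fragmentation equation for a fixed typical grammar.
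\end{abstract}

\maketitle

\section{Introduction}

A context-free grammar builds a sentence by rewriting symbols along a tree \cite{Chomsky}. Giving a probability to each rule turns it into a probabilistic context-free grammar (PCFG). To ask what a typical PCFG looks like, DeGiuli drew these probabilities at random \cite{DeGiuli}. In the resulting Random Language Model (RLM), a temperature $\epsilon$ controls how uneven they are. An order parameter and the Shannon entropy both change rapidly as $\epsilon$ decreases, which was interpreted as a phase transition.

Nakaishi and Hukushima \cite{NH} reduced the order parameter to the maximum eigenvector $\pi$ of a transition matrix $W$. They concluded that it has no singularity for a finite number $N$ of symbols, and found no numerical sign of one as $N\to\infty$. They also observed that the distribution of the symbol on a fixed node is a product of two matrices, one for left children and one for right children. For infinitely deep nodes, they argued by analogy with $\pi$ that the entropy is not singular either. The steady state of this product was left undetermined.

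More recently, transitions at $\epsilon\ln N=1$, $1/2$, and $1/8$ have been predicted for $N\to\infty$ through a relation to the random energy model \cite{GDG,Scaling}. These studies use a semi-annealed approximation, and Ref.~\cite{GDG} computes the distribution on a node by assuming that the one on its parent is uniform.

Here we determine the steady state of the product without such assumptions. Its entropy agrees with that of $\pi$ to leading order if and only if $\epsilon\ge N^{-o(1)}$. Thus, the frozen phase of Refs.~\cite{GDG,Scaling} contains two further phases. In the first, a deep node carries about $N\sqrt{8\epsilon\ln N}$ of the $N$ symbols. In the second, its symbol is fixed by its position. Neither $\pi$ nor the order parameter distinguishes them to leading order.

The closest rigorous results concern two other models. At $\epsilon=0$ the grammar is a random deterministic automaton, in which two walks meet at rate $1/N$. This was shown by Quattropani and Sau for independent input words \cite{QS} and by Cheng for a common word \cite{Cheng}. For $\epsilon>0$ walks also separate, and the problem is to find the equilibrium of the two effects. Second, products of Dirichlet matrices that are drawn anew at each step have Dirichlet steady states \cite{CL,LL}. We find the same type of limiting profile, although our two matrices are neither Dirichlet nor ever redrawn.

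Sec.~\ref{sec_model} defines the model and states the results. Sec.~\ref{sec_analysis} derives a balance equation and proves the results from it. Sec.~\ref{sec_conclusion} discusses their scope. The appendices prove four lemmas on the random grammar.

\section{Model and Shannon entropy}
\label{sec_model}

\subsection{Random Language Model}

The rule $A\to BC$, with $A,B,C\in\{1,\dots,N\}$, has the weight
\[
M_{ABC}=\frac{\tilde M_{ABC}}{\sum_{B',C'}\tilde M_{AB'C'}},
\]
where the $\ln\tilde M_{ABC}$ are i.i.d.\ Gaussian variables of variance $1/(2\epsilon)$. The parameter $\epsilon$ is $\epsilon_M$ of Ref.~\cite{NH}. We use $\Prob$ and $\E$ for the distribution of grammars. Given that a node is present, the distribution of its nonterminal symbol does not depend on the emission probability $p$. We set $p=0$ throughout, so that a derivation is an infinite binary tree.

\subsection{Order Parameter and Shannon Entropy}

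Distributions are row vectors. Define the stochastic matrices
\[
U_L(A,B)=\sum_CM_{ABC},\qquad U_R(A,B)=\sum_CM_{ACB},\qquad W=\frac{U_L+U_R}{2}.
\]
If $\pi=\pi W$ is the steady state of $W$, the order parameter is $Q_{ABC}=\pi_A(N^2M_{ABC}-1)$ \cite{NH}.

A node in layer $d$ is a word $\lambda_1\cdots\lambda_d$ in the letters $L,R$. Its symbol has the distribution $\pi^{(0)}U_{\lambda_1}\cdots U_{\lambda_d}$, where $\pi^{(0)}$ is that of the starting symbol. Both matrices are positive, so they strictly contract the total variation distance. For i.i.d.\ uniform letters $(\lambda_t)_{t\in\mathbb Z}$, the limit
\[
\mu_t=\lim_{d\to\infty}\pi^{(0)}U_{\lambda_{t-d+1}}\cdots U_{\lambda_t}
\]
therefore exists and is independent of $\pi^{(0)}$. The process $\mu_t=\mu_{t-1}U_{\lambda_t}$ is stationary, and $\mu_0$ describes a uniformly chosen node of infinite depth.

Let $\av{\cdots}$ denote the average at fixed $M$, and let $S(\mu)=-\sum_A\mu(A)\ln\mu(A)$. Then $\pi=\av{\mu_0}$. We study
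\[
H=\av{S(\mu_0)},\qquad q=\Big\langle\sum_A\mu_0(A)^2\Big\rangle .
\]
The first is the Shannon entropy of Ref.~\cite{NH} for one node, averaged over a deep layer. The second is the overlap, i.e., the mean fraction of deep nodes on which two independent derivations agree. Jensen's inequality gives $H\ge-\ln q$.

\subsection{Results}

Let $\bar Z\sim2\sqrt{\ln N}$ be the mean of the maximum of $N^2$ independent standard Gaussian variables. Put $\ell=\ln N$ and
\[
\alpha=\sqrt{2\epsilon}\,\bar Z,\qquad \theta=N\alpha\sim N\sqrt{8\epsilon\ln N},\qquad
\Theta=N\sum_A\pi_A\Big(1-\sum_{B,C}M_{ABC}^2\Big).
\]
Below, $\epsilon=\epsilon(N)>0$ is any sequence and $N\to\infty$. Limits of random quantities are in probability, and ``w.h.p.'' means with probability tending to one.

\begin{theorem}\label{thm_main}
There is an absolute constant $K$ such that the following hold.

(a) W.h.p., $H=\ln(1+\min\{\theta,N\})+O(\ln\ln N)$.

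(b) If $\ell^K\le\theta\le N/\ell^K$, then $\av{|S(\mu_0)-\ln\theta-\gamma|}\to0$, where $\gamma$ is Euler's constant. In particular,
\[
H=\ln N+\tfrac12\ln(8\epsilon\ln N)+\gamma+o(1).
\]
Moreover, if $A$ is drawn from $\mu_0$, the law of $\theta\mu_0(A)$ tends to the exponential law of mean one.

(c) If $\theta\le N/\ell^K$, then $q(1+\Theta)\to1$. If also $\theta\to\infty$, then $\Theta/\theta\to1$.

(d) If $\epsilon N^2\ln N\to0$, then $H\to0$ and $q\to1$. If $\epsilon N^2\ln N\to\infty$, then $H\to\infty$ and $q\to0$.
\end{theorem}

For comparison, let $M^0$ be the grammar that gives weight one to the heaviest rule of each symbol. Its distribution does not depend on $\epsilon$.

\begin{theorem}\label{thm_order}
The difference $\ln N-S(\pi)$ is bounded in probability. If $\theta\le N/\ell^K$, there is a distribution $\rho$ determined by $M^0$ alone such that
\[
\|\pi-\rho\|_1\to0,\qquad \frac1{N^2}\sum_{A,B,C}\big|Q_{ABC}-\rho_A(N^2M^0_{ABC}-1)\big|\to0 .
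\]
\end{theorem}

The normalization is the natural one, since $N^{-2}\sum|\rho_A(N^2M^0_{ABC}-1)|\to2$. Because $0\le H\le\ln N$, the theorems give, for $\epsilon=N^{-\nu}$,
\begin{equation}
\lim_{N\to\infty}\frac{\E H}{\ln N}=
\begin{cases}1&\nu\le0,\\ 1-\nu/2&0\le\nu\le2,\\ 0&\nu\ge2,\end{cases}
\qquad\text{while}\qquad\lim_{N\to\infty}\frac{\E S(\pi)}{\ln N}=1 .
\label{eq_diagram}
\end{equation}

\section{Analysis}
\label{sec_analysis}

\subsection{Splitting and Merging of Walkers}

The scale $\theta$ has a simple heuristic origin. A fraction of order $\alpha$ of the symbols have two rules of comparable weight. A distribution spread over $n$ symbols then gains about $\alpha n$ symbols per layer, and loses about $n^2/N$ because different symbols have the same child. These balance at $n\approx\theta$. The rest of this section turns this picture into a proof.

We write $b\lesssim c$ or $b=\tilde O(c)$ if $|b|\le\ell^Cc$ for large $N$, with an absolute constant $C$. For a random quantity, $b\preceq c$ means $\E[\av{|b|}\one_{\cG}]\lesssim c$, where $\cG$ is the event in Lemma~\ref{lem_mix}. By Markov's inequality, this implies $\av{|b|}\lesssim c$ w.h.p. We set
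\[
a=\alpha+1/N,\qquad T=4\lceil10\ell\rceil,\qquad\tau=48T .
\]
By passing to subsequences, we may treat different ranges of $\theta$ separately.

Rank the rules of a symbol $x$ by their weights $w_1(x)>w_2(x)>\cdots$, and put
\[
\eta_x=1-w_1(x),\qquad\zeta_x=\eta_x-w_2(x),\qquad\chi_x=1-\sum_iw_i(x)^2\ge\eta_x .
\]

\begin{lemma}\label{lem_weights}
Let $L(r)=\max\{0,\ln[(1-r)/r]\}$. Then
\[
\int_0^1|\Prob(\eta>r)-\alpha L(r)|\,\dd r\lesssim\alpha^2,\qquad\E\zeta\lesssim\alpha^2,\qquad\E\chi=\alpha+\tilde O(\alpha^2).
\]
In addition, $\E\eta\lesssim\alpha$ and $\E\eta\ge c\min\{\alpha,1\}$ for an absolute $c>0$.
\end{lemma}

An \emph{edge} is a triple $(x,\lambda,i)$, and its target is the child on side $\lambda$ in the $i$th rule of $x$. At step $t$, a \emph{walker} $X$ chooses rank $i$ with probability $w_i(X_{t-1})$ and moves along $(X_{t-1},\lambda_t,i)$. We draw $X_0$ from $\mu_0$, so that $X_t$ has distribution $\mu_t$ given the letters. Different walkers share the letters and are independent given them. The average $\av{\cdots}$ includes the walkers.

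Let $e_t(X)$ be one minus the weight of the rule used by $X$ at step $t$. Then $e_t(X)\ge\eta_{X_{t-1}}$ and $\av{e_t(X)}=\Theta/N$. Two walkers \emph{merge} at step $t$ if they reach the same symbol along different edges. Let $J_t(X,Y)$ be the indicator of this event. Sorting the mass at $X_t$ by the edge along which it arrived gives
\begin{equation}
\mu_t(X_t)=(1-e_t(X))\,\mu_{t-1}(X_{t-1})+j_t(X),
\label{eq_mass}
\end{equation}
where $j_t(X)$ is the average of $J_t(X,Z)$ over a further walker $Z$.

On $k$-tuples of distinct symbols, let $u_k$ be the uniform distribution and let
\[
\Gamma_k(\mathbf x,\mathbf y)=\frac12\sum_{\lambda=L,R}\prod_{j=1}^kU_\lambda(x_j,y_j).
\]
This matrix describes $k$ walkers that are killed when two of them meet, and $\Gamma_1=W$. The probability that two walkers on distinct symbols meet in one step is $h=1-\Gamma_2\one$.

\begin{lemma}\label{lem_mix}
There is an event $\cG$ with $\Prob(\cG)\to1$ on which, for all $k\le4$, $\mathbf x$, and $x$,
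\[
\Big\|\Gamma_k^\tau(\mathbf x,\cdot)-\sum_{i=1}^{48}c_i(\mathbf x)\,u_k\Gamma_k^{iT}\Big\|_1\le N^{-10},\qquad\|W^\tau(x,\cdot)-\pi\|_1\le N^{-10},
\]
with coefficients $|c_i(\mathbf x)|\le2^{48}$. Also, $\E\|u_1W^\tau\|_2^2\le3/N$ for large $N$.
\end{lemma}

\begin{lemma}\label{lem_rare}
For times $r,t\le2\tau+1$,
\begin{gather*}
e_t(X)\preceq a,\qquad J_t(X,Y)\preceq1/N,\qquad e_r(X)J_t(X,Y)\preceq a/N,\\
\zeta_{X_t}\preceq a^2,\qquad\eta_{X_t}\eta_{Y_t}\one_{X_t\ne Y_t}\preceq a^2,\qquad e_r(X)e_t(X)\preceq a^2\quad(r\ne t).
\end{gather*}
The probability that four walkers undergo, in this period, two merges differing in their step or in their unordered pair of edges is $\preceq N^{-2}$.
\end{lemma}

\begin{lemma}\label{lem_rates}
We have
\begin{equation}
\sum_{x\ne y}\mu_0(x)\mu_0(y)\,\big|\Gamma_2^\tau h(x,y)-1/N\big|\preceq N^{-3/2}.
\label{eq_mergerate}
\end{equation}
Let $g$ be a function of the ranked weights with values in $[0,1]$, and put $\pi(g)=\sum_x\pi_xg(w(x))$. Then $\E[\pi(g)\one_\cG]\le2\E g+N^{-10}$ and
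\begin{equation}
\E\big[|\pi(g)-\E g|\one_\cG\big]\le2\sqrt{\E g/N}+\tilde O(N^{-1/2})\,\E g+N^{-10}.
\label{eq_splitrate}
\end{equation}
\end{lemma}

\subsection{Balance Equation}

As is usual for coagulation--fragmentation equations \cite{DLP}, we use the Bernstein transform. For $\kappa>0$, define
\begin{gather*}
\varphi(m)=1-\mathrm e^{-\kappa m},\qquad F_t(\kappa)=\sum_x\varphi(\mu_t(x)),\qquad\Xi=\sum_{x<y}\varphi(\mu_0(x))\varphi(\mu_0(y)),\\
\psi(m,r)=\varphi(rm)+\varphi((1-r)m)-\varphi(m)=\varphi(rm)\,\varphi((1-r)m).
\end{gather*}
Integration by parts and Frullani's integral give
\begin{equation}
S(\mu_0)=\int_0^\infty\big[F_0(\kappa)-(1-\mathrm e^{-\kappa})\big]\frac{\dd\kappa}{\kappa^2}.
\label{eq_entropy}
\end{equation}
Since $F_0(\kappa)/\kappa$ decreases and $F_0\le N$, we also have, for $1\le\kappa_1\le N^2$,
\begin{equation}
\int_{\kappa_1}^\infty F_0(\kappa)\frac{\dd\kappa}{\kappa^2}\le2\ell\,\frac{F_0(\kappa_1)}{\kappa_1}+\frac1N .
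\label{eq_tail}
\end{equation}
Let $\cF_0$ denote the letters up to time $0$.

\begin{proposition}
Uniformly in $\kappa>0$,
\begin{gather}
N\av{F_{\tau+1}-F_\tau\,|\,\cF_0}=N\sum_{z,x}\pi_z\,\psi(\mu_0(x),\eta_z)-\Xi+R,
\label{eq_balance}\\
R\preceq\kappa Na^2+\kappa^2(a+N^{-1/2})+\kappa^3/N,\nonumber\\
(F_{\tau+1}-F_\tau)^2\preceq\kappa a+\kappa^2a^2+\kappa^2/N+\kappa^4/N^2 .
\label{eq_noise}
\end{gather}
\end{proposition}

\begin{proof}
\emph{One step.} Step $\tau+1$ cuts each mass $\mu_\tau(x)$ into pieces $\mu_\tau(x)w_i(x)$ and then joins the pieces with a common target. Let $F^*$ be the sum of $\varphi$ over all pieces, and let $\mathcal S=\sum_x\psi(\mu_\tau(x),\eta_x)$. Since $\varphi$ is increasing, subadditive, and at most $\kappa m$,
\[
0\le F^*-F_\tau-\mathcal S\le\kappa\sum_x\mu_\tau(x)\zeta_x\preceq\kappa a^2 .
\]
Let $\mathcal C$ be the sum of $\varphi(m)\varphi(m')$ over unordered pairs of pieces with a common target. By the Bonferroni inequalities, $\mathcal C-(F^*-F_{\tau+1})$ lies between zero and the analogous sum over triples. That sum is at most $\kappa^3$ times the probability that three walkers merge along three edges. Hence
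\[
F_{\tau+1}-F_\tau-\mathcal S+\mathcal C\preceq\kappa a^2+\kappa^3/N^2 .
\]

\emph{Merging.} Put $b(m)=\varphi(m)/m\le\kappa$. Then $|b'|\le\kappa^2$. For $0<w\le1$, the inequality $wb(wm)\le b(m)$ gives $0\le b(wm)-b(m)\le\kappa(1-w)$. Given the letters, $2\mathcal C$ is the average of $b(m_X)b(m_Y)J_{\tau+1}(X,Y)$, where $m_X$ is the mass of the piece carrying $X$. By Eq.~(\ref{eq_mass}),
\[
|b(m_X)-b(\mu_0(X_0))|\le\kappa\sum_{t\le\tau+1}e_t(X)+\kappa^2\sum_{t\le\tau}j_t(X).
\]
Lemma~\ref{lem_rare} lets us replace $m_X,m_Y$ by $\mu_0(X_0),\mu_0(Y_0)$, with an error $\preceq\kappa^2a/N+\kappa^3/N^2$.

Suppose that $X_r=Y_r$ for some $0\le r\le\tau$ and that the walkers merge at step $\tau+1$. Then one of them uses a rank other than the first at some step $t\le\tau+1$, where $e_t\ge1/2$. Such histories have probability $\preceq a/N$. Given $\cF_0$, the other histories contribute
\[
\sum_{x\ne y}\varphi(\mu_0(x))\varphi(\mu_0(y))\,\Gamma_2^\tau h(x,y)
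\]
to $2\mathcal C$. By Eq.~(\ref{eq_mergerate}), this is $2\Xi/N$ up to an error $\preceq\kappa^2N^{-3/2}$.

\emph{Splitting.} Given the letters, $\mathcal S$ is the average of $\beta(\mu_\tau(X_\tau),\eta_{X_\tau})$, where
\[
\beta(m,r)=\psi(m,r)/m=r\,b(rm)\,\varphi((1-r)m).
\]
The bounds on $b$ and the concavity of $\varphi$ give $|\beta(wm,r)-\beta(m,r)|\le2r\kappa(1-w)$ and $|\partial_m\beta|\le2r\kappa^2$. Recall that $\eta_{X_\tau}\le e_{\tau+1}(X)$. By Eq.~(\ref{eq_mass}) and Lemma~\ref{lem_rare}, replacing $\mu_\tau(X_\tau)$ by $\mu_0(X_0)$ costs $\preceq\kappa a^2+\kappa^2a/N$. The average given $\cF_0$ then becomes $\sum_{x,z}W^\tau(x,z)\psi(\mu_0(x),\eta_z)$. Replacing $W^\tau(x,z)$ by $\pi_z$ costs at most $\kappa N^{-10}$. This proves Eq.~(\ref{eq_balance}).

\emph{Square of the increment.} Let $\mathcal S'$ be the sum of $\varphi$ over pieces of rank at least two. Then $|F_{\tau+1}-F_\tau|\le\mathcal S'+\mathcal C$. The diagonal terms of $\mathcal S'^2$ sum to at most $\mathcal S'\preceq\kappa a$. In each other term, the two pieces come from different symbols, or one has rank at least three. These terms sum to $\preceq\kappa^2a^2$. The diagonal terms of $\mathcal C^2$ sum to at most $\mathcal C\preceq\kappa^2/N$. The others involve two different merges and sum to $\preceq\kappa^4/N^2$.
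\end{proof}

\subsection{Overlap and Lower Bound on Entropy}
\label{subsec_overlap}

Lemma~\ref{lem_weights} and Eq.~(\ref{eq_splitrate}) with $g=\chi$ show that $\Theta/(N\E\chi)\to1$ whenever $\theta\to\infty$. For large $K$, this proves the second claim of Theorem~\ref{thm_main}(c). It also shows that, w.h.p.,
\begin{equation}
1+\min\{\theta,N\}\lesssim1+\Theta ,
\label{eq_Theta}
\end{equation}
the case $\theta\le\ell$ being trivial.

We work on $\cG$ and abbreviate $e_t=e_t(X)$ and $\bar J=\av{J_t(X,Y)}\preceq1/N$. Since $\av{\mu_t(X_t)}=q$ for all $t$, Eq.~(\ref{eq_mass}) yields
\begin{equation}
\av{\mu_{t-1}(X_{t-1})\,e_t}=\bar J .
\label{eq_flux}
\end{equation}
Put $m_t=\mu_0(X_0)\prod_{r=1}^t(1-e_r)\le\mu_t(X_t)$. Then $\av{m_0-m_t}=\sum_{r\le t}\av{m_{r-1}e_r}\le t\bar J$. By Lemma~\ref{lem_mix}, the walker forgets its past in $\tau$ steps, so
\[
(\tau+1)\bar J\ge\av{m_0-m_{\tau+1}}\ge\av{m_0e_{\tau+1}}=q\Theta/N+O(N^{-10}).
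\]
With Eq.~(\ref{eq_Theta}), this gives, w.h.p. and for every $\epsilon$,
\begin{equation}
q\lesssim\frac1{1+\min\{\theta,N\}} .
\label{eq_qbound}
\end{equation}
The lower bound in Theorem~\ref{thm_main}(a) follows from $H\ge-\ln q$.

Now let $\theta\le N/\ell^K$, and evaluate Eq.~(\ref{eq_flux}) at $t=2\tau+1$ using
\[
m_\tau-m_0\sum_{r=\tau+1}^{2\tau}e_r\le\mu_{2\tau}(X_{2\tau})\le m_0+\sum_{r=1}^{2\tau}j_r(X).
\]
Applying Lemma~\ref{lem_mix} again, and $\av{m_\tau}\ge q-\tau\bar J$, we obtain
\[
|N\bar J-q\Theta|\le\tau\bar J\Theta+qN\sum_{r=\tau+1}^{2\tau}\av{e_re_{2\tau+1}}+N\sum_{r=1}^{2\tau}\av{j_r(X)e_{2\tau+1}}+N^{-8}.
\]
By Lemma~\ref{lem_rare} and Eq.~(\ref{eq_qbound}), each term is $\lesssim a$ w.h.p. On the other hand, the merging step of the Proposition, with $b$ replaced by $1$, gives $N\bar J-(1-q)\preceq a+N^{-1/2}$. Thus $q(1+\Theta)-1\lesssim a+N^{-1/2}$ w.h.p. For large $K$, this completes the proof of (c). Together with Eq.~(\ref{eq_qbound}), it also proves the second half of (d).

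\subsection{Case of $\ell^K\le\theta\le N/\ell^K$}

Rescale by $\kappa=s\theta$, and put
\[
G_t(s)=F_t(s\theta)/\theta,\qquad G=G_0,\qquad I=G_{\tau+1}-G_\tau,\qquad\delta=\alpha+\theta^{-1/2}.
\]
Note that $a\le2\alpha$ and $\delta\le2\ell^{-K/2}$. Define the linear operator
\[
\cL G(s)=\int_0^{1/2}\Psi(r)\frac{\dd r}{r(1-r)},\qquad\Psi(r)=G(rs)+G((1-r)s)-G(s).
\]
We have $\sum_x\psi(\mu_0(x),r)=\theta\Psi(r)$, $\Psi(0)=0$, and $|\Psi'|\le s$. Integration by parts, Lemma~\ref{lem_weights}, and Eq.~(\ref{eq_splitrate}) give
\[
\Big|\sum_z\pi_z\Psi(\eta_z)-\alpha\cL G(s)\Big|\le s\int_0^1|\pi(\one_{\eta>r})-\alpha L(r)|\,\dd r\preceq s\alpha\delta .
\]
Also, $0\le G^2-2\Xi/\theta^2\le s/\theta$. Dividing Eqs.~(\ref{eq_balance}) and (\ref{eq_noise}) by $\theta^2$, we find
\begin{equation}
\alpha^{-1}\av{I\,|\,\cF_0}-\big(\cL G-\tfrac12G^2\big)\preceq\delta(s+s^3),\qquad I^2\preceq\alpha\delta(s+s^4).
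\label{eq_scaled}
\end{equation}

The limiting equation $\cL G=G^2/2$ has the solution $G_*(s)=\ln(1+s)$. Indeed, both sides vanish at $s=0$, and
\[
\frac{\dd}{\dd s}\cL G_*(s)=\frac{s}{1+s}\int_0^1\frac{\dd r}{1+rs}=\frac{\ln(1+s)}{1+s}.
\]
It remains to show that the random function $G$ is close to $G_*$.

Put $\Delta_t=G_t-G_*$ and $\Delta=\Delta_0$, so that $|\Delta(s)|\le s$ and $|\Delta'|\le1$. Stationarity of $\av{\Delta_t^2}$ gives $2\av{\Delta_\tau I}+\av{I^2}=0$. The Cauchy--Schwarz inequality gives $|\av{(\Delta_\tau-\Delta)I}|\le\tau\av{I^2}$. Hence $|\av{\Delta I}|\le(\tau+1)\av{I^2}$. Multiply the first estimate in Eq.~(\ref{eq_scaled}) by $\Delta$, which is determined by $\cF_0$, and average. The result is
\begin{equation}
\av{\Delta\,\cL\Delta}-\tfrac12\av{(G+G_*)\Delta^2}\preceq\delta(s+s^4).
\label{eq_energy}
\end{equation}

By part (c), the event $\cG'=\cG\cap\{\theta q\le2\}$ holds w.h.p. Define the $1$-Lipschitz function $v(s)=\E[\av{\Delta(s)^2}\one_{\cG'}]^{1/2}$. Use $G+G_*\ge0$ in Eq.~(\ref{eq_energy}), and apply the Cauchy--Schwarz inequality under the integral defining $\cL$. This gives
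\begin{equation}
v(s)\,\cL v(s)\ge-\delta'(s+s^4),\qquad\delta'=\ell^C\delta .
\label{eq_max}
\end{equation}
Taylor's formula gives $|\Delta(s)|\le\frac12s^2(1+\theta\|\mu_0\|_2^2)$. Combined with $|\Delta|\le s$, this yields $v(s)\le\min\{s,2s^{3/2}\}$.

Unless $v$ vanishes identically, $v(s)/s^{5/4}$ therefore attains a maximum $\xi>0$ at a point $s_0$ with $(\xi/2)^4\le s_0\le\xi^{-4}$. At that point,
\[
\cL v(s_0)\le-c\,\xi s_0^{5/4},\qquad c=\int_0^{1/2}\frac{1-r^{5/4}-(1-r)^{5/4}}{r(1-r)}\,\dd r>0 .
\]
Eq.~(\ref{eq_max}) now gives $c\,\xi^2\le\delta'(s_0^{-3/2}+s_0^{3/2})\le65\,\delta'\xi^{-6}$. If $K$ is large enough, then $\xi\le\ell^{-3}$, and so
\begin{equation}
v(s)\le\ell^{-3}s^{5/4}\qquad\text{for all }s>0 .
\label{eq_v}
\end{equation}

Eq.~(\ref{eq_entropy}), Frullani's integral, and $\int_0^\infty[(1+s)^{-1}-\mathrm e^{-s}]\,\dd s/s=\gamma$ imply
\[
S(\mu_0)-\ln\theta-\gamma=\int_0^\infty\Delta(s)\frac{\dd s}{s^2}.
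\]
By Eq.~(\ref{eq_v}), the range $s\le\ell^4$ contributes at most $4\ell^{-2}$ in absolute mean on $\cG'$. In the remaining range, $G_*$ contributes $o(1)$. By Eq.~(\ref{eq_tail}), $G$ contributes at most $2\ell^{-3}G(\ell^4)+1/N$. This also tends to zero in mean, since the mean of $G(\ell^4)$ on $\cG'$ is at most $\ln(1+\ell^4)+\ell^2$. This proves the entropy formula in (b).

Finally, the functions $G$ are concave, so their convergence implies that of their derivatives:
\[
G'(s)=\sum_A\mu_0(A)\,\mathrm e^{-s\theta\mu_0(A)}\to\frac1{1+s}.
\]
This is the exponential law claimed in (b).

\subsection{Case of $\theta\le\ell^K$}

The constant $K$ is now fixed, and $a\lesssim1/N$. Put
\[
f(\kappa)=\av{F_0(\kappa)}-\varphi(1),\qquad\Lambda(\kappa)=N\sum_z\pi_z\varphi(\eta_z).
\]
Then $H=\int_0^\infty f\,\dd\kappa/\kappa^2$ and $0\le f\le\min\{\kappa,\kappa^2/2\}$.

The left side of Eq.~(\ref{eq_balance}) has average zero, and $\psi(m,r)\le\varphi(r)\varphi(m)$ for $m\le1$. Hence $\av\Xi\le\Lambda\av{F_0}+\av{|R|}$. For $\kappa\le1$, we use the Bonferroni inequality $\Xi\ge F_0-\varphi(1)$ and $F_0\le\kappa$. For $\kappa\ge1$, we use $2\Xi\ge F_0(F_0-\varphi(1))$, Jensen's inequality, and $F_0\ge1/2$. In both cases,
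\[
f\le2\min\{\kappa,1\}\Lambda+4\av{|R|}.
\]

For $N^{-1/4}\le\kappa\le N^{1/4}$, the Proposition and Lemmas~\ref{lem_weights} and \ref{lem_rates} give
\[
R\preceq\kappa^2N^{-1/2},\qquad\E[\Lambda\one_\cG]\le C\theta\ln(1+\kappa)+N^{-9}.
\]
Here we used $\int_0^{1/2}\varphi(r)\,\dd r/[r(1-r)]\le C\ln(1+\kappa)$. In particular, $F_0(N^{1/4})\preceq1$, so the range $\kappa>N^{1/4}$ is negligible by Eq.~(\ref{eq_tail}). The range $\kappa<N^{-1/4}$ is negligible because $f\le\kappa^2/2$. Uniformly in $\kappa_0\ge0$, we conclude that
\[
\E\Big[\one_\cG\int_{\kappa_0}^\infty f\frac{\dd\kappa}{\kappa^2}\Big]\le C\theta\int_{\kappa_0}^\infty\min\{\kappa,1\}\ln(1+\kappa)\frac{\dd\kappa}{\kappa^2}+o(1).
\]

The choice $\kappa_0=0$ gives $\E[H\one_\cG]=O(\theta)+o(1)$. With $q\ge\mathrm e^{-H}$, this proves the first half of (d). For $\kappa_0=\ell^{K+1}$ the right side tends to zero, while the integral up to $\kappa_0$ is at most $\frac12+(K+1)\ln\ell$. This proves the upper bound in (a) for $\theta\le\ell^K$. For larger $\theta$, it follows from (b) or from $H\le\ln N$. The proof of Theorem~\ref{thm_main} is complete.

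\subsection{Behavior of Order Parameter}

By Lemma~\ref{lem_mix}, $N\|\pi\|_2^2$ is bounded in probability. Since $S(\pi)\ge-\ln\|\pi\|_2^2$, the first claim of Theorem~\ref{thm_order} follows.

Let $W_0$ be the transition matrix of $M^0$, and put $\rho=u_1W_0^\tau$. A walker started from $u_1$ uses only first ranks for $\tau$ steps, except with a probability of mean $\tilde O(a)$ (Appendix~\ref{app_explore}). Hence $\|\pi-\rho\|_1\preceq a$. The normalized sum in Theorem~\ref{thm_order} is at most $2\|\pi-\rho\|_1+2\sum_A\pi_A\eta_A\preceq a$. For $\theta\le N/\ell^K$ with $K$ large, both quantities tend to zero.

\section{Conclusion}
\label{sec_conclusion}

The eigenvector $\pi$ describes the symbol on a node whose position is unknown, whereas $H$ refers to a known position. The difference $S(\pi)-H$ is the information that the position carries about the symbol. By Eq.~(\ref{eq_diagram}), it is $(\min\{\nu/2,1\}+o(1))\ln N$ for $\epsilon=N^{-\nu}$ with $\nu\ge0$. The reduction to one eigenvector therefore cannot be extended to the entropy at any polynomially small temperature.

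This does not contradict the analyticity at finite $N$ \cite{NH}. The singularities appear in the variable $\nu$, when $N\to\infty$ after the limit of infinite depth. Within a constant factor of $\epsilon=1/(N^2\ln N)$, the overlap crosses over according to $q\simeq1/(1+\Theta)$.

Our results concern the nonterminal symbol on one node. We have not treated the entropy of sentences, or the depth needed to reach the steady state. For $\theta$ within a power of $\ln N$ of $1$ or of $N$, the constant term of $H$ also remains to be determined.

\appendix

\section{Weights of the heaviest rules}

We prove Lemma~\ref{lem_weights}. Let $Z_1>Z_2>\cdots$ be the order statistics of $n=N^2$ standard Gaussian variables, whose distribution function is $\Phi$. With $d_i=\bar Z(Z_1-Z_i)$, we have $w_i/w_1=\mathrm e^{-d_i/\alpha}$. Recall that $\E Z_1^2=O(\bar Z^2)$.

The density of $Z_1-Z_2$ is $p_n(u)=n\int\Phi'(z+u)\,\dd\Phi^{n-1}(z)$. Integration by parts gives $p_n(0)=\bar Z$. Since $z\Phi'(z)$ is bounded by one in absolute value and decreases for $z\ge1$,
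\[
|p_n'(u)|\le n\int z\Phi'(z)\,\dd\Phi^{n-1}(z)+2n\Phi(1)^{n-1}=\E Z_1^2-1+o(1)
\]
for $u\ge0$. Therefore $\Prob(d_2\le u)=u+O(u^2)$.

Given $Z_3=z$, the two larger values are independent Gaussian variables conditioned to exceed $z$. Their density is at most $1+\max\{z,0\}$, by the standard bound on the Mills ratio. Thus $\Prob(d_3\le u)=O(u^2)$, and
\[
\E\zeta\le\E\min\{1,n\mathrm e^{-d_3/\alpha}\}=\int_0^1\Prob\big(d_3<\alpha\ln(n/r)\big)\,\dd r\lesssim\alpha^2 .
\]

The variable $\eta'=w_2/(w_1+w_2)=1/(1+\mathrm e^{d_2/\alpha})$ satisfies $0\le\eta-\eta'\le\zeta$ and
\[
\Prob(\eta'>r)=\Prob(d_2<\alpha L(r))=\alpha L(r)+O(\alpha^2L(r)^2).
\]
This proves the integral bound, and with $\eta\le1$ it gives $\E\eta\lesssim\alpha$. The formula for $\E\chi$ follows from $\chi=2\eta(1-\eta)+O(\zeta)$. Finally, $\E\eta\ge\Prob(d_2\le\alpha)/(1+\mathrm e)\ge c\min\{\alpha,1\}$.

\section{Exploration of the grammar}
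\label{app_explore}

We reveal the grammar as it is used, as in the annealed walks of Refs.~\cite{BCS,QS}. Consider a bounded number of walkers that run for $O(\ell)$ steps from uniformly drawn starting symbols, with letters independent of $M$. Let $n_0=O(\ell)$ bound the total number of starts and steps.

Sample in advance $n_0$ independent vectors of ranked weights, and assign them to symbols in order of discovery. Also sample in advance a uniform variable $V$ for each step of each walker. It selects the rank, and the rank exceeds one exactly when $V<\eta$. Reveal the target of an edge when it is first used.

The assignment of pairs $(B,C)$ to ranks is a uniform bijection independent of the ranked weights. The first target revealed from a symbol is therefore exactly uniform. Any target takes a given value with conditional probability at most $1/(N-n_0)$. To see this, condition also on the other child in the same rule, and on both children in the other rules already used. At most $n_0$ values are then excluded, and the rest are equally likely.

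Call a revealed start or target a \emph{collision} if that symbol has been seen before. Given all variables sampled in advance, and for fixed $j$,
\begin{equation}
\Prob(\text{at least $j$ collisions})\lesssim N^{-j}.
\label{eq_collisions}
\end{equation}
The directed multigraph of visited symbols and used edges satisfies
\begin{equation}
\#\text{edges}-\#\text{symbols}=\#\text{collisions}-\#\text{starts drawn}.
\label{eq_euler}
\end{equation}

A \emph{free system} consists of walkers with common letters that start together from some $u_k$. At prescribed times, a walker may be copied. We explore such a system in order of time. If there is no collision, its graph is a forest. Then there is no merge, and no symbol is occupied at two different times.

If there is exactly one collision, its target $z$ is the only symbol that can have two incoming edges. A merge must use these two edges. The proper ancestors of $z$ in the forest can be reached only along the forest. The forest edge into $z$ can thus be used only at the step at which $z$ is discovered. Consequently, \emph{with exactly one collision, every merge occurs at the step of that collision and uses the same two edges}.

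These facts give all the bounds of Lemma~\ref{lem_rare}, in expectation, for free systems. Indeed, a step from the $i$th discovered symbol has $e\le\eta_i+\one_{V<\eta_i}$. This bound was sampled in advance and has mean $\tilde O(a)$. Likewise, $\zeta_i$ has mean $\tilde O(a^2)$. Bounds attached to different symbols and different steps are independent. A merge, or a return of a walker to the same symbol, requires one collision. Two different merges require two. We apply Eq.~(\ref{eq_collisions}) and sum over the $\tilde O(1)$ choices of indices.

\section{Mixing of several walkers}

We prove Lemma~\ref{lem_mix} by adapting the counting method developed for random permutations in Refs.~\cite{BS,FJRST}. Fix $k\le4$ and $t\in\{T,\tau\}$, and drop the index $k$. Let $D_t=\Gamma^t-\one\,u\Gamma^t$.

Consider two families of $k$ walkers, driven by independent words $\lambda,\lambda'$ of length $t$. They \emph{succeed} if neither family is killed and both end at the same tuple. Averaged over $M$, let $p_{\rm s}$ be the probability of success from a common uniform start, and $p_{\rm i}$ that from independent uniform starts. Since $\one u$ is an orthogonal projection, the Hilbert--Schmidt norm satisfies
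\begin{equation}
\E\|D_t\|_{\rm HS}^2=N(N-1)\cdots(N-k+1)\,(p_{\rm s}-p_{\rm i}).
\label{eq_HS}
\end{equation}

Call the words \emph{generic} if no block of $T/4$ consecutive letters occurs at two different places in $\lambda,\lambda'$. This fails with probability at most $4t^22^{-T/4}=O(N^{-6})$. Let $r_*$ be the length of the common suffix of the words. Explore the first family first. Let $\omega_{j,r}$ be the product of the weights of the rules used by its $j$th walker in the last $r$ steps, with $\omega_{j,0}=1$. Define
\[
\Upsilon=\E\Big\langle\one_{\mathcal E}\prod_{j=1}^k\sum_{r=0}^{r_*}\omega_{j,r}\Big\rangle\lesssim1,
\]
where $\mathcal E$ is the event that the words are generic and the first family has no collision.

\emph{Lower bound on $p_{\rm i}$.} Choose $r_1,\dots,r_k\le r_*$. Require the $j$th walker of the second family to visit only new symbols until step $t-r_j$. At that step it must land on the position of its partner, which has probability $1/N$. It must then copy the remaining ranks of its partner, which has probability $\omega_{j,r_j}$. On $\mathcal E$, these events are disjoint for different $(r_j)$ and imply success. Hence $p_{\rm i}\ge(1-\tilde O(1/N))N^{-k}\Upsilon$.

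\emph{Upper bound on $p_{\rm s}$.} At a cost of $\tilde O(N^{-k-1})$, assume that the words are generic and that there are at most $k$ collisions. On success, each component of the graph contains two different directed walks with the same endpoints and length. It is therefore not a tree. By Eq.~(\ref{eq_euler}), each component then has exactly one undirected cycle.

This cycle is not directed, for otherwise a directed walk would be determined by its endpoints and length. Two partners thus follow simple paths. They share an initial segment, traverse the two arcs from the unique source of the cycle to its unique sink, and share a final segment. The shared segments carry equal letters, so each is shorter than $T/4$. The arcs are therefore longer than $T/2$.

By genericity, the letters on an arc determine which family traverses it and when. Two pairs of partners in one component would thus put two walkers of one family on the same symbol at the same time, which is excluded. So each component contains exactly one pair, and $\mathcal E$ holds. For some $r_j\le r_*$, the $j$th walker of the second family reveals a prescribed target at step $t-r_j$ and then copies the ranks of its partner. This gives
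\[
p_{\rm s}\le(N-n_0)^{-k}\Upsilon+\tilde O(N^{-k-1}).
\]

Eq.~(\ref{eq_HS}) now yields $\E\|D_t\|_{\rm HS}^2\lesssim1/N$. For $k=1$, the mean of $r_*+1$ is at most $2$, so $\Upsilon\le2$. Hence $\E\|u_1W^\tau\|_2^2=p_{\rm i}\le p_{\rm s}\le3/N$.

Let $\cG$ be the event that $\|D_T\|_{\rm HS}\le N^{-1/4}$ for all $k\le4$. It holds w.h.p. On $\cG$, each row of $D_T^{48}$ has $1$-norm at most $N^{k/2}N^{-12}\le N^{-10}$. Expand $D_T^{48}=(\Gamma^T-\one\,u\Gamma^T)^{48}$. One term is $\Gamma^\tau$. In each other term, every row has the form $c\,u\Gamma^{iT}$ with $|c|\le1$ and $1\le i\le48$, because $\Gamma$ is substochastic. This proves the first estimate. For the second, note that $(\delta_x-\pi)W^\tau=(\delta_x-\pi)D_T^{48}$ when $k=1$, where $\delta_x$ is the point mass at $x$.

\section{Estimates in the steady state}

\begin{proof}[Proof of Lemma~\ref{lem_rare}]
Let $P_k$ be the stationary joint distribution of $k$ walkers at fixed $M$. We claim that, on $\cG$ and for $k\le4$, it is bounded by a constant times a sum of $\tilde O(1)$ distributions of free systems, plus a measure of mass $\tilde O(N^{-10})$. The list of free systems does not depend on $M$.

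For $k=1$ this follows from Lemma~\ref{lem_mix}. In general, write $P_k=P_k'+P_k''$, where $P_k'$ is the restriction to tuples of distinct symbols. Let $\tilde\Gamma_k$ be the transition matrix without killing. Over $\tau$ steps, the walkers either stay distinct or coincide at some time. Stationarity therefore gives
\[
P_k\le P_k'\Gamma_k^\tau+\sum_{t=0}^\tau P_k''\tilde\Gamma_k^t .
\]
Lemma~\ref{lem_mix} bounds the first term as claimed. On tuples with $x_i=x_j$, the measure $P_k$ is bounded by the image of $P_{k-1}$ under copying one walker. Induction on $k$ then bounds the other terms.

The positions at time $0$ are independent of the later letters. Each estimate thus follows from its version for free systems in Appendix~\ref{app_explore}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_rates}]
For $t\le\tau$, let $h_t=u_2\Gamma_2^th$. This is the probability that two walkers started from $u_2$ first meet at step $t+1$. If there is no collision in the first $t$ steps, the next two targets agree with probability $1/N$. Otherwise, a merge at step $t+1$ requires a second collision. Hence $\E h_t=1/N+\tilde O(N^{-2})$.

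For $\E h_t^2$, take two pairs with independent starts and words. Histories in which the pairs visit disjoint sets of symbols contribute at most $(\E h_t)^2$, because different symbols have independent rules. In the other histories the graph is connected, so there are at least three collisions by Eq.~(\ref{eq_euler}). Therefore $\E|h_t-1/N|\lesssim N^{-3/2}$.

Also, $\E[1-u_2\Gamma_2^t\one]\lesssim1/N$. Lemma~\ref{lem_mix} then gives
\[
\max_{x\ne y}|\Gamma_2^\tau(h-1/N)(x,y)|\preceq N^{-3/2}.
\]
By Lemma~\ref{lem_rare}, $\sum_{x\ne y}\mu_0(x)\mu_0(y)[1-\Gamma_2^\tau\one(x,y)]\preceq1/N$. These two bounds prove Eq.~(\ref{eq_mergerate}).

Next, let $\Pi=\sum_x(u_1W^\tau)(x)g(w(x))$. On $\cG$, it differs from $\pi(g)$ by at most $N^{-10}$. Without a collision, a walker ends at the $(\tau+1)$th discovered symbol. Eq.~(\ref{eq_collisions}) thus gives $\E\Pi=(1+\tilde O(1/N))\E g$.

For $\E\Pi^2$, take two walkers with independent starts and words. There are four kinds of histories.
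\begin{itemize}
\item Those without a collision contribute at most $(\E g)^2$.
\item Those with a collision and different endpoints contribute $\tilde O(1/N)(\E g)^2$.
\item If the endpoint is common and was not visited before time $\tau$, its weights are independent of the history. The contribution is at most $\E g\cdot\E\|u_1W^\tau\|_2^2\le3\E g/N$.
\item If the common endpoint was visited earlier, the graph is connected and has a cycle. This requires two collisions, so the contribution is $\tilde O(N^{-2})\E g$.
\end{itemize}
The variance of $\Pi$ is therefore at most $4\E g/N+\tilde O(1/N)(\E g)^2$. The two claims on $\pi(g)$ follow.
\end{proof}

\end{document}
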